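# Optimized Ridgelet Sampling Wins by at Most a Factor of Three below the Birthday Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Isogai, Yamasaki, Sonoda and Murao gave a polynomial-time classical sampler for the optimized ridgelet distribution, which is designed to select a narrow subnetwork of an exponentially wide shallow network. We determine how much width this distribution saves. Fix the grid size and the activation, take any bounded target, and draw $M$ inputs independently from any distribution with collision probability $\eta$. When $M^2\eta\to0$ and the output weights are trained with a fixed ridge penalty, we find the exact limiting loss at width $\alpha M$. It shows that optimized sampling needs at least one third as many nodes as uniform sampling. When $M^{10}\eta\to0$, the formula also covers unrestricted weights. For $\alpha<1$ and the smoothing allowed by the polynomial runtime bound, the empirical risk is then $(1-\alpha)/(1+2\alpha)$, against $1-\alpha$ for uniform sampling, even if the target is a single neuron. The birthday condition $M^2\eta\to0$ is sharp. Under a stronger collision bound, we also prove limits for samplers that change the input state, adapt to earlier nodes, or use polynomially many proposals per node.

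## 1 Introduction

The lottery ticket hypothesis says that a large network contains a small subnetwork that can be trained to similar accuracy [1]. For networks with one hidden layer, the simplest way to choose a subnetwork is to draw hidden nodes uniformly and fit their output weights. This is the random feature method [2], and its choice of nodes ignores the labels.

Yamasaki et al. [3] proposed a label-dependent alternative on the grid $\mathbb Z_P^D$. Their optimized distribution favors nodes with large regularized ridgelet coefficients, and they sample it with a quantum algorithm. Isogai et al. [4] dequantized this algorithm. Their classical sampler runs in time polynomial in the dimension $D$, the number of examples $M$, and a smoothing ratio $\gamma/\Delta$. In their experiments with $D\le6$, it outperforms uniform sampling.

A sampler is useful only if the resulting network is narrow. On this point [4] relies on a guarantee from [3], which assumes that the sorted coefficients decay summably, uniformly in $D$. Those coefficients depend on the training set as well as the target, so a simple target need not satisfy the assumption. We ask how wide the sampled network must be at the sample sizes where the classical algorithm is efficient.

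### 1.1 Problem

Earlier results do not answer this question. Random features are known to approximate a single neuron poorly [5], and exact asymptotics are known for random feature regression [6]. Both results concern features drawn independently of the target. Selecting features by their correlation with the labels was studied in [7], but without a width lower bound.

The closest result comes from quantum complexity. Fourier sampling of a random Boolean function has cross-entropy score about $3$, the fourth moment of a Gaussian. Kretschmer [8] showed that one query cannot do better, and Bhateja, Esmaili and Mantri [9] extended this to many queries. Our constant has the same origin. Those theorems concern the score of a sample from a random function on the whole domain. We need the loss of a jointly trained network, for a fixed target that may be perfectly structured.

There are two further obstacles. The sampled features depend on the labels they must fit. Also, a node has only $O(D)$ random bits, so its values on the $M$ inputs are far from independent.

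### 1.2 Main Contributions

Throughout, $P$ and the activation are fixed, the target is bounded, and the inputs are i.i.d. with collision probability $\eta$. Table 1 summarizes the case of unrestricted output weights.

**An exact law for the sampled subnetwork.** Suppose $M^2\eta\to0$, so that the training set is unlikely to contain a repeated input. Theorem 1 gives the limiting ridge loss for every level of smoothing. Optimized sampling multiplies the ratio of explained to unexplained loss by a number $\theta\in[1,3]$ that depends only on the smoothing. If $M^{10}\eta\to0$, the same holds for unrestricted weights.

**A sharp threshold.** With a fixed ridge penalty, no constant fraction of the loss is removed until the width has order $M/(1+M^2\eta)$. A single-neuron target on uniform inputs attains this order for every $M=o(P^D)$ (Theorem 2). On uniform inputs, width $o(M)$ therefore requires $M\gg P^{D/2}$ examples.

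**Limits for modified samplers.** Suppose $\ln(1/\eta)\gg\ln^2M$. For activations of kurtosis at most $3$, no other state on the training inputs, followed by the ridgelet transform and a measurement, improves on the optimized distribution. Choosing a new state for each node improves the risk to exactly $(1-\alpha)^3$. For any activation, an adaptive sampler whose density relative to uniform is at most $T\le M^{O(1)}$ needs width $\Omega(M/\ln T)$ (Theorem 3).

*Table 1: Limiting expected empirical risk at width $\alpha M$, for $\alpha<1$ and unrestricted weights. We assume $\ln(1/\eta)\gg\ln^2M$. Rows 3 and 4 assume kurtosis at most 3.*

| Sampler | Risk |
|---|---|
| Uniform | $1-\alpha$ |
| Optimized [3, 4], with $\gamma/\Delta\le\operatorname{poly}(D)$ | $(1-\alpha)/(1+2\alpha)$ |
| Best fixed state, one transform per node | $(1-\alpha)/(1+2\alpha)$ |
| Best adaptive states, one transform per node | $(1-\alpha)^3$ |
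| Adaptive, density at most $T$, with $2\le T\le M^{O(1)}$ and $\alpha\le 1/2$ | at least $T^{-C\alpha}$ |

**Implications.** For high-entropy inputs and polynomially many examples, the distribution sampled in [4] saves only a constant factor in width. The bound concerns the distribution itself, so faster classical or quantum sampling cannot remove it.

## 2 Settings

### 2.1 Discrete Ridgelet Features

Fix a prime $P$ and an activation $g:\mathbb Z_P\to\mathbb R$ with $\sum_b g(b)=0$ and $\sum_b g(b)^2=1$. As in [4], the ridgelet function equals $g$. For a node $\nu=(a,b)\in\mathbb Z_P^D\times\mathbb Z_P$, put
$$z_\nu(x)=\sqrt P\,g(a^\top x-b).$$
The ridgelet matrix is $\mathbf R_{\nu,x}=P^{-(D+1)/2}z_\nu(x)$. We write $\mathbb E_\nu$ for the uniform average over nodes, and all node densities are relative to the uniform distribution. The kurtosis of $g$ is $\mu_4=\mathbb E_\nu z_\nu(x)^4$.

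### 2.2 Data, Loss and Optimized Distribution

**Data.** The inputs $x_1,\dots,x_M$ are i.i.d. from a distribution $p$ on $\mathbb Z_P^D$, and $y_m=f(x_m)$. The collision probability is
$$\eta=\sum_x p(x)^2\ge P^{-D}.$$
We normalize $\sum_xp(x)f(x)^2=1$ and assume that a fixed constant $B$ bounds $|f|$ and $|z_\nu|$. All limits are as $M\to\infty$, and $D,p,f$ may vary with $M$. "With high probability" means with probability tending to one.

**Loss.** Put
$$\mathbf u=M^{-1/2}(y_m)_{m\le M},\qquad \mathbf z_\nu=(z_\nu(x_m))_{m\le M},\qquad S_\nu=\mathbf u^\top\mathbf z_\nu .$$
We call $S_\nu$ the score of the node. For sampled nodes with feature vectors $\mathbf z_1,\dots,\mathbf z_N$ and $\kappa\ge0$, define
$$L_\kappa=\min_{\mathbf c\in\mathbb R^N}\Big\|\mathbf u-\sum_{n}c_n\mathbf z_n\Big\|^2+\kappa M\|\mathbf c\|^2. \tag{1}$$
Substituting $P^{-D/2}w_n=\sqrt{PM}\,c_n$ shows that $L_{P\lambda}$ is the minimum of the objective $J+\lambda\Omega$ of [4] over the sampled nodes. The value $L_0$ is the smallest empirical risk attainable with any output weights. The zero network has loss $\|\mathbf u\|^2$, which tends to $1$ in probability.

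**Optimized distribution.** For $\lambda,\Delta>0$ and the empirical input distribution $\hat p$, let
$$\phi(x)=P^{-D/2}\frac{\hat p(x)f(x)}{\hat p(x)+\lambda P^{-D}},\qquad\gamma=\|\phi\|^2 .$$
The inverse decomposition in [4, Appendix B] shows that the normalized ridge coefficients $P^{-D/2}w_\lambda^*$ equal $\mathbf R\phi$. The optimized distribution is therefore
$$p^*_{\lambda,\Delta}(\nu)\propto\frac{V_\nu^2}{V_\nu^2+\tau},\qquad V_\nu=\frac{\sum_x\phi(x)z_\nu(x)}{\|\phi\|},\qquad \tau=P^{D+1}\frac{\Delta}{\gamma}. \tag{2}$$
If the inputs are distinct, then $V_\nu=S_\nu/\|\mathbf u\|$. We allow the sampler's $\lambda$ and $\Delta$ to vary with $M$, separately from the training penalty $\kappa$.

## 3 Width of the Sampled Subnetwork

### 3.1 The factor-three law

Let $G$ be a standard Gaussian. Define
$$h_\tau(s)=\frac{(1+\tau)s^2}{s^2+\tau},\qquad h_0(s)=1,\qquad h_\infty(s)=s^2,\qquad \theta(\tau)=\frac{\mathbb E[G^2h_\tau(G)]}{\mathbb E\,h_\tau(G)} .$$
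For $\alpha,\kappa>0$, let $\ell\in(0,1)$ be the solution of
$$1-\ell=\frac{\alpha\ell}{\kappa+\ell}. \tag{3}$$
For $\kappa=0$, let $\ell=\max(1-\alpha,0)$, which is the limit of this solution as $\kappa\downarrow0$.

**Theorem 1 (Factor-three law).** *Suppose $M^2\eta\to0$, $N/M\to\alpha\in(0,\infty)$, and $\tau\to\tau_*\in[0,\infty]$ in probability. Draw $N$ nodes independently from $p^*_{\lambda,\Delta}$. For every fixed $\kappa>0$,*
$$L_\kappa\longrightarrow\frac{\ell}{\ell+\theta(1-\ell)}\quad\text{in probability},\qquad\theta=\theta(\tau_*)\in[1,3]. \tag{4}$$
*For uniform sampling, (4) holds with $\theta=1$. If $M^{10}\eta\to0$, both statements also hold for $\kappa=0$.*

The runtime bounds in [4] are polynomial when $\gamma/\Delta\le\operatorname{poly}(D)$. In that case $\tau_*=\infty$ and $\theta=3$.

Solving (3) and (4) for $\alpha$ gives the width per example needed to reach loss $\varepsilon\in(0,1)$:
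$$\alpha_\theta(\varepsilon)=\frac{1-\varepsilon}{1+(\theta-1)\varepsilon}+\frac{\kappa(1-\varepsilon)}{\theta\varepsilon}\ \ge\ \frac{\alpha_1(\varepsilon)}{3}. \tag{5}$$
For unrestricted weights, $\alpha_1/\alpha_3=1+2\varepsilon$. At risk $0.01$, optimized sampling saves about two percent of the nodes.

Theorem 1 is consistent with [3] because the decay assumption there fails. For fixed $\lambda$ and $M^2\eta\to0$, Lemma 4(c) below gives
$$\|P^{-D/2}w^*_\lambda\|_1=(1+o(1))\sqrt{PM}\,\mathbb E_\nu|S_\nu|=(1+o(1))\sqrt{2PM/\pi}$$
in probability. The decay assumption would keep this norm bounded.

### 3.2 Main Idea of the Proof

Below the birthday threshold, the score of a uniform node is nearly Gaussian. Some nodes may fit the target well, but together they contribute only $O(M^2\eta)$ to the fourth moment of the score. Weighting nodes by the squared score therefore raises the mean squared score from $1$ to $3$.

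To pass from one node to a trained network, we show that $\mathbf u$ acts as an eigenvector of the reweighted feature covariance, with eigenvalue $\theta$. This is a near-linearity statement in the spirit of Hall and Li [10]. We prove it by removing one input and applying Bessel's inequality, which yields an approximate Stein identity.

We then remove one node at a time, as in standard proofs of the Marchenko–Pastur law [11, 12]. Equation (3) is the Marchenko–Pastur equation, which is known to govern random codewords with fourwise independent coordinates [13]. Near our threshold fourwise independence fails, and the resolvent must be evaluated in the direction used for reweighting. Appendices B and C handle both points.

### 3.3 Beyond the threshold

**Theorem 2 (Sample size against width).** *Fix $\kappa>0$, suppose $M\eta\to0$, and put $N^*=M/(1+M^2\eta)$. Draw $N$ nodes independently from $p^*_{\lambda,\Delta}$.*

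1. *For all $\lambda,\Delta>0$, if $N/N^*\to0$, then $L_\kappa\to1$ in probability. For uniform sampling, the same conclusion holds whenever $N/M\to0$.*
2. *Let $p$ be uniform, let $f=z_{\nu_0}$ for a node $\nu_0=(a_0,b_0)$ with $a_0\ne0$, and let $\Delta\ge\gamma$. If $N/N^*\to\infty$, then $L_\kappa\le\kappa/(1+\kappa)+o(1)$ with high probability.*
3. *In the setting of part 2, suppose $M^2\eta\to\xi\in(0,\infty)$ and $N/M\to\alpha\in(0,1)$. Then (4) fails for all sufficiently small $\kappa>0$.*

For one neuron on uniform inputs, the required width thus has order $\min(M,P^D/M)$. Adding data first makes the ticket wider, and begins to help at $M\asymp P^{D/2}$. The proof is in Appendix D.

### 3.4 Limits for modified samplers

The construction in [3, 4] applies $\mathbf R$ to one particular state. Suppose we instead prepare any pure or mixed state supported on $M$ distinct training inputs, apply $\mathbf R$, and measure. The resulting density is
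$$H(\nu)=\mathbf z_\nu^\top\rho\,\mathbf z_\nu,\qquad\rho\succeq0,\quad\operatorname{tr}\rho=1,$$
where $\rho$ is the real part of the density matrix. We call this a *one-transform density*. A sampler is *adaptive* if each node's density may depend on the data and on all earlier nodes.

**Theorem 3 (Other samplers).** *Suppose $\ln(1/\eta)/\ln^2M\to\infty$. In parts 1 and 2, also suppose $\mu_4\le3$ and $N/M\to\alpha\in(0,1)$.*

1. *If the nodes are i.i.d. from any data-dependent one-transform density, then $\liminf\mathbb EL_0\ge(1-\alpha)/(1+2\alpha)$.*
2. *For any adaptive choice of one-transform densities, $\liminf\mathbb EL_0\ge(1-\alpha)^3$. If each state is the normalized current least-squares residual, then $\mathbb EL_0\to(1-\alpha)^3$.*
3. *Let $2\le T\le M^{O(1)}$ and $N\le M/2$. Any adaptive sampler whose densities are at most $T$ has $\mathbb EL_0\ge(1-o(1))\,T^{-CN/M}$, where $C$ depends only on $g$.*

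The hypothesis on $\eta$ holds, for example, when $M=\operatorname{poly}(D)$ and $\eta\le\exp(-D^c)$ for some $c>0$. The discrete ReLUs in [4] have $\mu_4=1.5$ for $P=3$ and $\mu_4\approx2.23$ for $P=7$. The optimal rule in part 2 is a randomized orthogonal matching pursuit; compare [14].

The proposal distribution of [4] has density $\sum_x\phi(x)^2z_\nu(x)^2/\gamma\le B^2$. Part 3 therefore covers every rule that selects each node from at most $T/B^2$ fresh proposals.

The logarithmic gain allowed by part 3 is attainable. For each large fixed $T$, some density bounded by $T$ halves the risk with $O(M/\ln T)$ nodes. Appendix E proves this together with the theorem.

## 4 Relation to the Numerical Experiments

We report no new simulations. The risk experiments in [4] use uniform inputs, $P=7$, $M=50D$ and $D\le6$. There $M^2\eta$ ranges from about $357$ at $D=1$ to $0.76$ at $D=6$, so every experiment is near or above the threshold. At $D=10$ it is already below $10^{-3}$. The training penalty in those experiments also grows with $D$, so Theorem 1 should not be read as a description of their plots.

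Our analysis does give the high-dimensional limit of their classical algorithm at fixed accuracy $\delta$. Take $\Delta=\gamma$ and $M^2\eta\to0$. On distinct inputs, each proposal is accepted with probability
$$\frac1M\,\mathbb E_\nu\frac{V_\nu^2}{1+P^{-D-1}V_\nu^2}=\frac{1-o(1)}M,$$
because $\mathbb E_\nu V_\nu^2=1$ and $V_\nu^2\le B^2M$. After $\lceil2M\ln(1/\delta)\rceil$ rejections, the algorithm returns a uniform node. Its output is thus a mixture whose uniform part has weight tending to $\delta^2$. Proposition 5 below gives (4) with $\theta=3-2\delta^2$.

## 5 Conclusion and Discussion

For bounded targets and i.i.d. inputs below the birthday threshold, the limiting ridge loss of optimized ridgelet sampling does not depend on the target. A single neuron needs the same width as any other function, and the saving over uniform sampling is at most a factor of three. Under the stronger collision bound of Theorem 3, polynomially many adaptive proposals gain at most a logarithmic factor. Narrower tickets require a method that raises the probability of some nodes by a superpolynomial factor.

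## A Preliminaries

The symbol $\mathbb E$ averages over the data and any sampled nodes. Constants $C$ do not depend on $M$. Inside $\mathbb E_\nu$ we drop the subscript $\nu$ and write $\zeta_m=z_\nu(x_m)$.

**Orthogonality.** If some points are affinely independent over $\mathbb Z_P$, the values $a^\top x-b$ at those points are independent and uniform for a uniform node. The features there are then i.i.d. with mean $0$ and variance $1$.

Any two distinct points are affinely independent. So the functions $\nu\mapsto z_\nu(x)$ are orthonormal, and the functions $\nu\mapsto z_\nu(x)^2-1$ are orthogonal with norm at most $B^2$.

Let $n_{\rm col}$ count the pairs $i<j$ with $x_i=x_j$. Then $\mathbb En_{\rm col}\le M^2\eta$. No input occurs more than $1+n_{\rm col}$ times, so Bessel's inequality gives, for any function $F$ of the node,
$$\|\mathbb E_\nu[F\mathbf z]\|^2\le(1+n_{\rm col})\,\mathbb E_\nu F^2. \tag{6}$$

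**General position.** Call the data *$k$-general* if every collection of at most $k$ inputs is affinely independent. A fixed nontrivial affine relation involves at least two inputs. Given the other inputs, it says $x_j=\pi(x_i)$ for a bijection $\pi$. Its probability is at most $\sum_xp(x)p(\pi(x))\le\eta$. A union bound gives
$$\Pr[\text{the data are not }k\text{-general}]\le(PM)^k\eta. \tag{7}$$
On $k$-general data, a polynomial in $\mathbf z$ of degree at most $k$ has the same mean as it would for independent coordinates.

**Moment bounds.** Let $\mathbf z$ have independent coordinates with mean $0$, variance $1$ and absolute value at most $B$. For a vector $\mathbf v$, an orthogonal projection $\Pi$ and an integer $j\ge1$,
$$\mathbb E(\mathbf v^\top\mathbf z)^{2j}\le(CB^2j)^j\|\mathbf v\|^{2j},\qquad \mathbb E(\mathbf z^\top\Pi\mathbf z-\operatorname{tr}\Pi)^{2j}\le C_jM^j. \tag{8}$$
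The first bound follows from Hoeffding's inequality and the second from [15, Lemma B.26].

**Stein's equation.** For smooth compactly supported $F$, the equation $\psi'(s)-s\psi(s)=F(s)-\mathbb EF(G)$ has a solution with $\psi,\psi',\psi''$ bounded [16, Lemma 2.4].

## B Key Technical Lemma

**Lemma 4 (Gaussian behavior below the threshold).** *Suppose $M^2\eta\to0$.*

*(a) $\mathbb E\,\mathbb E_\nu S^4\to3$.*

*(b) If $\psi,\psi',\psi''$ are bounded, then $\mathbb E\,\|\mathbb E_\nu[\psi(S)\mathbf z]-\mathbb E_\nu[\psi'(S)]\,\mathbf u\|^2\to0$.*

*(c) If $F$ is continuous and $|F(s)|\le C(1+s^4)$, then $\mathbb E\,|\mathbb E_\nu F(S)-\mathbb EF(G)|\to0$.*

*(d) The quantity $\omega=\sup_{0\preceq A\preceq I}M^{-1}\mathbb E_\nu|\mathbf z^\top A\mathbf z-\operatorname{tr}A|$ satisfies $\mathbb E\omega\to0$.*

*Proof.* (a) Put $F_j(\nu)=\sum_xp(x)(f(x)z_\nu(x))^j$ for $j\le4$. These functions are bounded. Orthogonality gives $\mathbb E_\nu F_1^2\le C\eta$ and $\mathbb E_\nu(F_2-1)^2\le C\eta$. For fixed $\nu$, the score is a normalized sum of i.i.d. terms. Writing $(M)_j$ for the falling factorial,
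$$\begin{aligned}\mathbb E\,\mathbb E_\nu S^4&=M^{-2}\,\mathbb E_\nu\big[MF_4+(M)_2(4F_3F_1+3F_2^2)+6(M)_3F_2F_1^2+(M)_4F_1^4\big]\\&=3+O(M^{-1}+\sqrt\eta+M^2\eta).\end{aligned}$$

(b) Let $S^{(m)}=S-u_m\zeta_m$. Since $|u_m|\le B/\sqrt M$, Taylor expansion shows that the $m$th coordinate of the vector in (b) is
$$\mathbb E_\nu[\psi(S^{(m)})\zeta_m]+u_m\,\mathbb E_\nu[\psi'(S^{(m)})(\zeta_m^2-1)]+O(1/M).$$
Condition on all inputs except $x_m$. Then $S^{(m)}$ is a fixed function of $\nu$. By Bessel's inequality, the first term has mean square
$$\sum_xp(x)\big(\mathbb E_\nu[\psi(S^{(m)})z_\nu(x)]\big)^2\le\|\psi\|_\infty^2\max_xp(x)\le C\sqrt\eta .$$
The orthogonal system $z_\nu(x)^2-1$ gives the same bound for the second term. Summing over $m$ gives $O(M\sqrt\eta+1/M)$, which tends to zero.

(c) Take the inner product of the vector in (b) with $\mathbf u$. Since $\|\mathbf u\|\le B$ and $\|\mathbf u\|\to1$, we obtain $\mathbb E_\nu[S\psi(S)-\psi'(S)]\to0$ in $L^1$. Stein's equation proves (c) for smooth compactly supported $F$. Uniform approximation extends it to continuous compactly supported $F$.

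Let $\chi_\Lambda$ be smooth, with values in $[0,1]$, equal to $1$ on $[-\Lambda,\Lambda]$ and to $0$ outside $[-\Lambda-1,\Lambda+1]$. By (a) and the compactly supported case,
$$\mathbb E\,\mathbb E_\nu[(1+S^4)(1-\chi_\Lambda(S))]\longrightarrow\mathbb E[(1+G^4)(1-\chi_\Lambda(G))]. \tag{9}$$
The right side tends to zero as $\Lambda\to\infty$. This proves (c).

(d) Since $\omega\le B^2$, we may ignore the event that an input is repeated. On distinct inputs, the diagonal part $\sum_mA_{mm}(\zeta_m^2-1)$ has mean square at most $B^4M$.

For the off-diagonal part, define the Gram matrix $\Gamma_{ij,kl}=\mathbb E_\nu[\zeta_i\zeta_j\zeta_k\zeta_l]$, indexed by pairs $i<j$ and $k<l$. Since $\|A\|_F^2\le M$,
$$\mathbb E_\nu\Big(2\sum_{i<j}A_{ij}\zeta_i\zeta_j\Big)^2\le2M\|\Gamma\|_{\rm op}.$$
The diagonal entries of $\Gamma$ are at most $B^4$. In any other entry, at least two indices occur exactly once. Write its square as an average over two independent nodes $\nu,\nu'$, and average over those two inputs first:
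$$\mathbb E\,\Gamma_{ij,kl}^2\le B^4\,\mathbb E_{\nu,\nu'}\Big(\sum_xp(x)z_\nu(x)z_{\nu'}(x)\Big)^2=B^4\eta .$$
Bounding the off-diagonal part of $\Gamma$ by its Frobenius norm gives $\mathbb E\|\Gamma\|_{\rm op}\le B^4+B^2M^2\sqrt\eta=o(M)$. The bounds are uniform in $A$, so (d) follows. ∎

## C Proof of Theorem 1

We prove the law for a general reweighting of the score.

**Proposition 5.** *Suppose $M^2\eta\to0$ and $N/M\to\alpha\in(0,\infty)$. Fix a smooth $h$ with $0\le h(s)\le C(1+s^2)$ and $\mathbb Eh(G)=1$. Let $H$ be a data-dependent density such that $H\le C(1+S^2)$ with high probability and $\mathbb E_\nu|H-h(S)|\to0$ in probability.*

*For $N$ nodes drawn independently from $H$ and fixed $\kappa>0$, the convergence in (4) holds with $\theta=\mathbb E[G^2h(G)]$. If $M^{10}\eta\to0$, it also holds for $\kappa=0$.*

*Proof.* Replacing $H$ by $1$ on an event of vanishing probability, we may assume that $H\le C(1+S^2)$ always. Lemma 4(a) then gives $\mathbb E\,\mathbb E_\nu H^2\le C$.

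**Step 1: resolvent identities.** Fix $\kappa>0$ and put
$$Q=\Big(I+\frac1{\kappa M}\sum_n\mathbf z_n\mathbf z_n^\top\Big)^{-1}.$$
The minimum in (1) is $L=\mathbf u^\top Q\mathbf u$, attained at $c_n=\mathbf z_n^\top Q\mathbf u/(\kappa M)$. Let $Q^{(n)}$ and $L^{(n)}$ be the same objects with node $n$ omitted. Put $d_n=\mathbf z_n^\top Q^{(n)}\mathbf z_n/M\in[0,B^2]$. The Sherman–Morrison formula gives
$$c_n=\frac{\mathbf u^\top Q^{(n)}\mathbf z_n}{M(\kappa+d_n)},\qquad L^{(n)}-L=M(\kappa+d_n)c_n^2,\qquad0\le\operatorname{tr}Q^{(n)}-\operatorname{tr}Q\le1 .$$
Since $\kappa M\|\mathbf c\|^2\le L\le B^2$, we have deterministically
$$\|\mathbf c\|\le CM^{-1/2},\qquad\sum_n(L^{(n)}-L)\le C. \tag{10}$$
Put $S_n=\mathbf u^\top\mathbf z_n$ and $t=\operatorname{tr}Q/M$. The identity $I-Q=(\kappa M)^{-1}\sum_nQ\mathbf z_n\mathbf z_n^\top$ yields
$$1-t=\frac1M\sum_n\frac{d_n}{\kappa+d_n},\qquad\|\mathbf u\|^2-L=\sum_nc_nS_n. \tag{11}$$

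**Step 2: the denominators.** Given the data, $Q^{(n)}$ is independent of node $n$. The quantity $M^{-1}|\mathbf z^\top Q^{(n)}\mathbf z-\operatorname{tr}Q^{(n)}|$ is at most $B^2$, so its uniform mean square is at most $B^2\omega$. Cauchy–Schwarz and Lemma 4(d) give
$$\mathbb E|d_n-t|\le C\sqrt{\mathbb E\omega}+1/M\to0 .$$
By (11), $1-t-\alpha t/(\kappa+t)\to0$ in $L^1$. This function of $t$ has slope at most $-1$ and vanishes at $\ell$. Hence $\mathbb E|t-\ell|\to0$, and by boundedness $\mathbb E(d_n-\ell)^2\to0$.

**Step 3: two moments of the loss.** For $j\in\{0,1\}$, (11) gives
$$\mathbb E[(\|\mathbf u\|^2-L)L^j]=\sum_n\mathbb E[c_nS_nL^j].$$
Put $\sigma(s)=s\chi_\Lambda(s)$. We make three successive replacements on the right.

- Replace $S_n$ by $\sigma(S_n)$. By (10) and Cauchy–Schwarz, the error is at most $C(\mathbb E\,\mathbb E_\nu[HS^2(1-\chi_\Lambda(S))])^{1/2}$. By (9), its limit superior tends to zero as $\Lambda\to\infty$.
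- Replace $L^j$ by $(L^{(n)})^j$. By (10), the error is at most $(\Lambda+1)\,\mathbb E[\max_n|c_n|\sum_n(L^{(n)}-L)]=O_\Lambda(M^{-1/2})$.
- Replace $c_n$ by $c_n(\kappa+d_n)/(\kappa+\ell)$. By (10) and Cauchy–Schwarz, the error is at most $C_\Lambda(\mathbb E(d_1-\ell)^2)^{1/2}=o(1)$.

We can now average over node $n$. By symmetry, the sum becomes
$$\frac{N}{M(\kappa+\ell)}\,\mathbb E\Big[(L^{(1)})^j\,\mathbf u^\top Q^{(1)}\,\mathbb E_\nu[H\sigma(S)\mathbf z]\Big]. \tag{12}$$
We have $(H-h(S))^2\sigma(S)^2\le C_\Lambda\min(1,|H-h(S)|)$. So by (6), replacing $H$ with $h(S)$ changes the inner vector by $o(1)$ in $L^2$. Lemma 4(b) and (c), with $\psi=h\sigma$, then give
$$\mathbb E\,\|\mathbb E_\nu[H\sigma(S)\mathbf z]-\theta_\Lambda\mathbf u\|\to0,\qquad\theta_\Lambda=\mathbb E\psi'(G)=\mathbb E[G^2h(G)\chi_\Lambda(G)].$$
Also $\mathbb E|L^{(1)}-L|\le C/N$ by (10). Thus (12) equals $\theta_\Lambda\alpha(\kappa+\ell)^{-1}\,\mathbb EL^{j+1}+o(1)$.

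Let $M\to\infty$ and then $\Lambda\to\infty$. With $\beta=\theta\alpha/(\kappa+\ell)=\theta(1-\ell)/\ell$, we obtain
$$\mathbb EL^j=(1+\beta)\,\mathbb EL^{j+1}+o(1),\qquad j=0,1 .$$
So $\mathbb EL\to(1+\beta)^{-1}$ and $\mathbb EL^2\to(1+\beta)^{-2}$. This proves (4) for $\kappa>0$.

**Step 4: unrestricted weights.** If $\alpha\ge1$, use $0\le L_0\le L_\kappa$ and let $\kappa\downarrow0$. Now let $\alpha<1$ and $M^{10}\eta\to0$. By (7), we may condition on $10$-general data.

Let $\Pi^{(n)}$ project onto the orthogonal complement of all sampled vectors other than $\mathbf z_n$. Its trace is at least $M-N$. For any orthogonal projection $\Pi$,
$$\mathbb E_\nu[(1+S^2)(\mathbf z^\top\Pi\mathbf z-\operatorname{tr}\Pi)^4]\le CM^2 .$$
Indeed, the polynomial has degree $10$, so we may compute its mean with independent coordinates and then apply Cauchy–Schwarz and (8).

Markov's inequality and a union bound show that, with probability $1-O(1/M)$, every $n$ satisfies $\mathbf z_n^\top\Pi^{(n)}\mathbf z_n\ge(M-N)/2$. The sampled vectors are then linearly independent, and the least-squares coefficients are
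$$c_n^0=\frac{\mathbf u^\top\Pi^{(n)}\mathbf z_n}{\mathbf z_n^\top\Pi^{(n)}\mathbf z_n}. \tag{13}$$
By (8), each numerator has bounded mean square. Hence $M\|\mathbf c^0\|^2$ is bounded in probability. Since
$$L_0\le L_\kappa\le L_0+\kappa M\|\mathbf c^0\|^2,$$
letting $\kappa\downarrow0$ after $M\to\infty$ completes the proof. ∎

*Proof of Theorem 1.* Uniform sampling is the case $H=h=1$.

With high probability the inputs are distinct. By (2), the optimized density is then $h_{\tau'}(S)/\mathbb E_\nu h_{\tau'}(S)$, where $\tau'=\tau\|\mathbf u\|^2\to\tau_*$. We have $h_{\tau'}(s)\le1+s^2$, and $h_{\tau'}\to h_{\tau_*}$ uniformly on $\{1/\Lambda\le|s|\le\Lambda\}$, in probability. By Lemma 4(c), the complement of this set contributes arbitrarily little to $\mathbb E_\nu(1+S^2)$ when $\Lambda$ is large. Therefore, in probability,
$$\mathbb E_\nu|h_{\tau'}(S)-h_{\tau_*}(S)|\to0,\qquad\mathbb E_\nu h_{\tau'}(S)\to\mathbb Eh_{\tau_*}(G)>0 .$$
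Proposition 5 applies with $h=h_{\tau_*}/\mathbb Eh_{\tau_*}(G)$.

Gaussian integration by parts gives $\theta=1+\mathbb E[Gh'(G)]$. Since $0\le sh'(s)\le2h(s)$, we get $1\le\theta\le3$. ∎

The implementation in [4] discards repeated nodes. This does not affect the result, since a repetition has probability at most $N^2P^{-D-1}\,\mathbb E\,\mathbb E_\nu H^2+o(1)=o(1)$.

## D Proof of Theorem 2

Inputs may now repeat. Let $n_x$ be the multiplicity of $x$. Since $V$ does not depend on the scale of $\phi$, we rescale so that, on the training inputs,
$$\phi(x)=f(x)\,v(n_x),\qquad v(n)=\frac{n(1+M\lambda P^{-D})}{n+M\lambda P^{-D}}\in[1,n].$$
Both $\|\phi\|^2$ and $\sum_x\phi(x)f(x)$ lie between $M\|\mathbf u\|^2-B^2n_{\rm col}$ and $M\|\mathbf u\|^2+2B^2n_{\rm col}$. As $\mathbb En_{\rm col}=o(M)$, both lie in $[M/2,2M]$ with high probability. We work on this event.

**Part 1.** Let $W=\sum_{i,j,k,l}|\mathbb E_\nu\zeta_i\zeta_j\zeta_k\zeta_l|$. At most $3M^2$ terms have every index repeated. Any other term vanishes unless the inputs with its distinct indices are affinely dependent, which has probability at most $P^4\eta$. So
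$$\mathbb EW\le C(M^2+M^4\eta).$$
Both $S$ and $V$ are linear combinations of $\zeta_1,\dots,\zeta_M$ with coefficients $O(M^{-1/2})$. For $V$ this uses $v(n)\le n$. Hence $\mathbb E_\nu S^4$ and $\mathbb E_\nu V^4$ are at most $CW/M^2$.

Let $H$ be the optimized density. Under the probability measure with density $V^2$, the ratio $H/V^2$ has mean $1$ and is a decreasing function of $V^2$. Chebyshev's association inequality gives $\mathbb E_\nu[HF]\le\mathbb E_\nu[V^2F]$ for every nondecreasing function $F$ of $V^2$. Taking $F=H$ and then $F=V^2$ yields
$$\mathbb E_\nu H^2\le\mathbb E_\nu[HV^2]\le\mathbb E_\nu V^4 .$$
By Cauchy–Schwarz, $\mathbb E_\nu[HS^2]\le CW/M^2$.

Expanding (1) and dropping $\|\sum_nc_n\mathbf z_n\|^2$ gives
$$\|\mathbf u\|^2\ge L_\kappa\ge\|\mathbf u\|^2-\frac1{\kappa M}\sum_nS_n^2 .$$
On our event, the last term has expectation $O(N(1+M^2\eta)/M)=O(N/N^*)$. This proves the claim for optimized sampling. For uniform sampling, use $\mathbb E\,\mathbb E_\nu S^2\le1+B^2M\eta$ in the same inequality.

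**Parts 2 and 3.** For $f=z_{\nu_0}$ we have $V_{\nu_0}^2\ge(M/2)^2/(2M)=M/8$. Also $\tau\ge P^{D+1}\ge M$ for large $M$. The normalizing sum in (2) is at most $P^{D+1}/\tau$, and $\eta=P^{-D}$. Therefore
$$p^*_{\lambda,\Delta}(\nu_0)\ge P^{-D-1}\frac{V_{\nu_0}^2\,\tau}{V_{\nu_0}^2+\tau}\ge\frac{M\eta}{9P}.$$
If $\nu_0$ is sampled, giving it weight $M^{-1/2}/(1+\kappa)$ shows that $L_\kappa\le\kappa/(1+\kappa)+o(1)$.

For part 2, pass to a subsequence on which $M^2\eta$ either tends to zero or stays bounded away from zero. In the first case $N/M\to\infty$, and Theorem 1 with arbitrarily large $\alpha$ gives $L_\kappa\to0$. In the second case $NM\eta\to\infty$, so $\nu_0$ is sampled with high probability.

In part 3, $\nu_0$ is sampled with probability at least $1-e^{-\alpha\xi/(9P)}-o(1)$. As $\kappa\downarrow0$, the limit in (4) tends to $(1-\alpha)/(1+2\alpha)>0$, while $\kappa/(1+\kappa)\to0$. So (4) fails for small $\kappa$. ∎

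## E Proof of Theorem 3

Put $k=\lfloor\ln(1/\eta)/(2\ln(PM))\rfloor$, so that $k/\ln M\to\infty$. By (7), the data are $k$-general with high probability. We condition on such data with $\|\mathbf u\|=1+o(1)$, and rescale to $\|\mathbf u\|=1$. Then $\|\mathbf u\|_\infty=O(M^{-1/2})$.

Call a node *typical* for a projection $\Pi$ if $|\mathbf z^\top\Pi\mathbf z-\operatorname{tr}\Pi|\le M^{3/4}$. By (8), a uniform node is atypical with probability $O(M^{-j/2})$ for every fixed $j$. One-transform densities are at most $B^2M$, so all densities in the theorem are polynomially bounded. Under each of them, a node is atypical with probability at most $M^{-10}$ for large $M$.

For a one-transform density $H$, fourwise independence gives
$$\Sigma:=\mathbb E_\nu[H\mathbf z\mathbf z^\top]=I+2\rho+(\mu_4-3)\operatorname{diag}(\rho). \tag{14}$$
If $\mu_4\le3$, then $0\preceq\Sigma\preceq3I$. Diagonalizing $\rho$ and using Hölder's inequality with (8) also gives
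$$\mathbb E_\nu\Big[H\prod_{i=1}^j|\mathbf v_i^\top\mathbf z|\Big]\le C\qquad\text{for }j\le8,\ \|\mathbf v_i\|\le1. \tag{15}$$

**Part 1.** Let $\Pi$ project onto the orthogonal complement of all sampled vectors, so that $L_0=\mathbf u^\top\Pi\mathbf u$. With probability at least $1-M^{-9}$, every node $n$ is typical for $\Pi^{(n)}$. The vectors are then linearly independent, so $\operatorname{tr}\Pi^{(n)}=M-N+1$. By (13),
$$\mathbf u-\Pi\mathbf u=\sum_n\big(1+O(M^{-1/4})\big)\frac{\mathbf u^\top\Pi^{(n)}\mathbf z_n}{M-N}\,\mathbf z_n .$$
Put $\beta=N/(M-N)$ and $\mathbf v=(I+\beta\Sigma)^{-1}\mathbf u$. Take the inner product with $\mathbf v$ and average, using (15) for the error terms:
$$\mathbf u^\top\mathbf v-\mathbb E[\mathbf u^\top\Pi\mathbf v]=\beta\,\mathbb E[\mathbf u^\top\Pi^{(1)}\Sigma\mathbf v]+o(1).$$
For a typical first node, $\|(\Pi^{(1)}-\Pi)\mathbf u\|^2=(\mathbf u^\top\Pi^{(1)}\mathbf z_1)^2/(\mathbf z_1^\top\Pi^{(1)}\mathbf z_1)$. This squared norm thus has mean $O(1/M)$, and we may replace $\Pi^{(1)}$ by $\Pi$. Rearranging,
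$$\mathbb EL_0=\mathbf u^\top(I+\beta\Sigma)^{-1}\mathbf u+o(1)\ge\frac1{1+3\beta}-o(1)=\frac{1-\alpha}{1+2\alpha}-o(1).$$

**Lower bounds in parts 2 and 3.** Let $\Pi_n$ project onto the orthogonal complement of the first $n$ sampled vectors, and let $\mathbf r_n=\Pi_n\mathbf u$. A typical next node gives
$$\|\mathbf r_{n+1}\|^2=\|\mathbf r_n\|^2-\frac{(\mathbf r_n^\top\mathbf z)^2}{\mathbf z^\top\Pi_n\mathbf z}.$$
Suppose each conditional density satisfies $\mathbb E_\nu[H(\mathbf e^\top\mathbf z)^2]\le\vartheta$ for all unit vectors $\mathbf e$. Since $\operatorname{tr}\Pi_n\ge M-n$,
$$\mathbb E\|\mathbf r_{n+1}\|^2\ge\Big(1-\frac{\vartheta}{M-n-M^{3/4}}-M^{-10}\Big)\mathbb E\|\mathbf r_n\|^2. \tag{16}$$
In part 2, (14) allows $\vartheta=3$. The product of the factors in (16) then tends to $(1-\alpha)^3$.

In part 3, take $j=\lceil\ln T\rceil$, so that $2j\le k$ for large $M$. Jensen's inequality and (8) give
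$$\mathbb E_\nu[H(\mathbf e^\top\mathbf z)^2]\le\big(T\,\mathbb E_\nu(\mathbf e^\top\mathbf z)^{2j}\big)^{1/j}\le C\ln T .$$
Multiplying (16) over $n<N\le M/2$ proves part 3.

**Attainment in part 2.** Write $\mathbf r=\mathbf r_n$ and take $\rho=\mathbf r\mathbf r^\top/\|\mathbf r\|^2$. If $\mathbf r=0$, the residual stays zero and the recursions below hold with the quotients read as zero. By (14), the gain is close to $3$ as long as the residual is spread over many coordinates. We prove this by tracking $\|\mathbf r\|_4^4$.

Atypical draws contribute $O(M^{-9})$ to each expectation below. While all draws are typical, $\operatorname{tr}\Pi_n=M-n$ and
$$\mathbf r_{n+1}=\mathbf r-\big(1+O(M^{-1/4})\big)\mathbf d,\qquad\mathbf d=\frac{(\mathbf r^\top\mathbf z)\,\Pi_n\mathbf z}{M-n},$$
where the error factor is a scalar. Let $\mathbf r^{\circ3}$ be the coordinatewise cube. Equations (14) and (15) give
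$$\mathbb E_\nu[H\mathbf d]=\frac{3\mathbf r+(\mu_4-3)\Pi_n\mathbf r^{\circ3}/\|\mathbf r\|^2}{M-n},\qquad\mathbb E_\nu[Hd_i^2]\le\frac C{M^2},\qquad\mathbb E_\nu[Hd_i^4]\le\frac C{M^4}.$$
Apply $(r-d)^4\le r^4-4r^3d+C(r^2d^2+d^4)$ in each coordinate. Since $\|\mathbf r^{\circ3}\|^2\le\|\mathbf r\|^2\|\mathbf r\|_4^4$, we have $|(\mathbf r^{\circ3})^\top\mathbb E_\nu[H\mathbf d]|\le C\|\mathbf r\|_4^4/M$. By (15), the scalar error factor adds $O(M^{-5/4})$. Therefore
$$\mathbb E\|\mathbf r_{n+1}\|_4^4\le(1+C/M)\,\mathbb E\|\mathbf r_n\|_4^4+CM^{-5/4}.$$
As $\|\mathbf u\|_4^4=O(1/M)$, iteration gives $\mathbb E\|\mathbf r_n\|_4^4=O(M^{-1/4})$ for all $n\le N$.

Finally, $\|\mathbf r\|_4^4/\|\mathbf r\|^2\le\|\mathbf r\|_4^2$, whose mean is $O(M^{-1/8})$. Since $\|\mathbf r_{n+1}\|^2=\|\mathbf r\|^2-(1+O(M^{-1/4}))\,\mathbf r^\top\mathbf d$, we obtain
$$\mathbb E\|\mathbf r_{n+1}\|^2=\Big(1-\frac3{M-n}\Big)\mathbb E\|\mathbf r_n\|^2+O(M^{-9/8}).$$
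Hence $\mathbb EL_0\to(1-\alpha)^3$. ∎

**Attainment of the logarithmic gain.** Fix $T>4$ and choose $s_T$ with $\Pr[|G|\ge s_T]=4/T$. Take a smooth $h$ supported on $\{|s|\ge s_T\}$, with $0\le h\le T/2$ and $\mathbb Eh(G)=1$. By Lemma 4(c), the density $H=h(S)/\mathbb E_\nu h(S)$ is at most $T$ with high probability; otherwise use $H=1$.

Proposition 5 applies with $\theta\ge s_T^2$, and $s_T^2\sim2\ln T$ as $T\to\infty$. By the equality in (5), the limiting risk is $1/2$ at width $M/(1+\theta)=O(M/\ln T)$.

## F Limitations

The results concern training loss in the discretized shallow model, with fixed $P$, bounded targets and i.i.d. inputs. For unrestricted weights we need $M^{10}\eta\to0$, and we have not shown that the birthday condition suffices there.

The theorems on $p^*_{\lambda,\Delta}$ extend by coupling to samplers with total variation error $o(1/N)$, and Section 4 treats the classical algorithm of [4] at fixed error. They do not cover every sampler with fixed error, since such a sampler could place its error mass on a good node.

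Theorem 3 restricts node densities and is not a lower bound for all polynomial-time algorithms. For $P=2$, for example, Gaussian elimination fits a noiseless single neuron exactly.
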